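# Tempered Preferential Temporal Difference Learning and the Variance Limit of Off-Policy Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy temporal difference (TD) learning with linear features can diverge. Emphatic weighting restores stability, but its weights often have infinite variance. We determine exactly when this cost can be avoided by a method that reweights TD updates independently of the features. Let $\kappa$ be the order at which the moments of the emphatic follow-on trace become infinite. We prove that a weighting with finite $p$-th moment that is stable for all features exists if and only if $2p/(p+1)<\kappa$. Finite variance is therefore attainable precisely when $\kappa>4/3$, whereas Emphatic TD needs $\kappa>2$. The limit is attained by weighting updates with a fractional power of the follow-on trace, alone or combined with the update rule of Preferential TD. We bound the approximation error of this algorithm and prove an almost sure convergence rate. The impossibility result allows arbitrary multi-step, signed and history-dependent weights.

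## 1. Introduction

An agent often needs the value function of one policy while it follows another. TD learning handles this with importance ratios, at a cost per step that is linear in the number of features. Consider an agent with discount $0.99$ that evaluates a deterministic policy but takes an exploratory action on $5\%$ of its steps. Even this mild mismatch raises two difficulties.

**1. Stability.** Some states serve as bootstrapping targets more often than they are updated. Errors at those states can feed on themselves, and the parameters can diverge.

**2. Variance.** Updating those states more heavily repairs the imbalance. The required weights involve products of importance ratios, which have heavy tails.

Emphatic TD (ETD) resolves the first difficulty. Its authors observed that its weights can have infinite variance (Sutton et al., 2016), and Yu (2016) singled out the variance as a problem needing further research. Later methods discount, clip, truncate or restart the emphasis. It has remained open whether some weighting is always stable with finite variance and, if not, how much variance stability requires.

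We answer both questions for weightings that do not depend on the features. Our algorithm takes its multi-step form from Preferential TD (PTD), an on-policy method of Anand and Precup (2021). In PTD, one number sets both how much a state is updated and how much it is used as a target. We show that this tie can be imposed separately on every history, in units that change along the trajectory. The units need to grow only like a fractional power of the emphasis. For the converse, we compare the weights at the two ends of a long stretch of experience. The two bounds match, including at the boundary. In the example above, every stable weighting has infinite variance.

## 2. Preliminaries and Notation

Consider a finite Markov decision process (MDP) with transition kernel $\mathcal P$, reward $R(s,a)$ and discount $\gamma\in(0,1)$. We want the value function $v_\pi$ of a target policy $\pi$. The data come from a behaviour policy $\mu$.

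**Assumption 1.** The chain induced by $\mu$ is irreducible and aperiodic, and $\mu(a|s)>0$ whenever $\pi(a|s)>0$.

Expectations refer to the stationary trajectory $(S_t,A_t)_{t\in\mathbb Z}$, whose state distribution is $d_\mu>0$. Write
$$H_t=(\dots,S_{t-1},A_{t-1},S_t),\qquad \rho_t=\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\qquad \omega_t=\gamma\rho_{t-1}.$$

A *feature* $x_t$ is a fixed real function of the last finitely many steps of $H_t$, as with stacked frames. It is an ordinary state feature of the finite *window MDP* whose state records those steps.

**Assumption 2.** The feature vector $\phi_t$ has $\mathbb E[\phi_t\phi_t^\top]$ nonsingular.

**Trace rules.** A *trace rule* is a sequence of real coefficients $c_{t,k}=c_k(H_t)$, $k\ge0$, whose *weight* $N_t=\sum_k|c_{t,k}|$ has finite mean. It defines the algorithm
$$e_t=\sum_{k\ge0}c_{t,k}\phi_{t-k},\qquad w_{t+1}=w_t+\alpha_t\rho_t\big(R(S_t,A_t)+\gamma w_t^\top\phi_{t+1}-w_t^\top\phi_t\big)e_t. \tag{1}$$
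The coefficients may depend on the MDP and both policies, but they are fixed before the features are chosen. This class contains off-policy TD($\lambda$), ETD($\lambda$), and their variants with discounted, clipped or truncated traces. When the coefficients are nonnegative, $N_t$ is the trace of the constant feature $1$.

The expected update is $\mathbf b-\mathbf Aw$, where
$$\mathbf A=\mathbb E[\rho_te_t(\phi_t-\gamma\phi_{t+1})^\top],\qquad \mathbf b=\mathbb E[\rho_tR(S_t,A_t)e_t].$$
With a single feature $x$, the key matrix $\mathbf A$ is a number $Q(x)$. The expected dynamics are then asymptotically stable exactly when $Q(x)>0$. We call a rule **stable** if $Q(x)>0$ for every feature that is not almost surely zero. Since $w^\top\mathbf Aw=Q(w^\top\phi)$, a stable rule has a positive definite key matrix for every feature vector.

Let $y_t=\sum_kc_{t,k}x_{t-k}$ be the trace of $x$. Stationarity and $\mathbb E[\rho_t\mid H_t]=1$ give, for any feature $x'$,
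$$\mathbb E[\rho_ty_t(x'_t-\gamma x'_{t+1})]=\mathbb E[(y_t-\omega_ty_{t-1})x'_t]. \tag{2}$$

**The follow-on trace.** Put $W_{t,k}=\omega_t\omega_{t-1}\cdots\omega_{t-k+1}$, with $W_{t,0}=1$. ETD(0) weights its updates by
$$F_t=1+\omega_tF_{t-1}=\sum_{k\ge0}W_{t,k}.$$
For $\theta\ge1$, let $r(\theta)$ be the spectral radius of the matrix
$$K_\theta(s,s')=\sum_{a:\,\mu(a|s)>0}\mu(a|s)\Big(\frac{\gamma\pi(a|s)}{\mu(a|s)}\Big)^{\theta}\mathcal P(s'|s,a),$$
and define $\kappa=\sup\{\theta\ge1:r(\theta)<1\}$.

**Lemma 1.** *We have $\kappa\in(1,\infty]$, and $r(\kappa)=1$ if $\kappa$ is finite. For $\theta\ge1$,*
$$\theta<\kappa\iff r(\theta)<1\iff \mathbb E F_t^\theta<\infty .$$
*For $0<\theta<\kappa$, the quantity $\mathbb E(\sum_{k\ge n}W_{t,k})^\theta$ decays geometrically in $n$.*

This is the usual moment criterion for random linear recursions (Kesten, 1973). Appendix A.1 contains a proof.

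## 3. Tempered Preferential TD

Let $\beta(s)\in(0,1]$ be a preference function. On-policy PTD uses the trace $e_t=(1-\beta(S_t))\gamma e_{t-1}+\beta(S_t)\phi_t$. A state absorbs a fraction $\beta$ of the incoming credit and is updated with that same weight.

We keep this form and measure the update in a varying unit $G_t$. Choose an exponent $\eta\in[0,1]$ and a positive function $h$ on states, and set
$$G_t=\frac{F_t^{\eta}}{h(S_t)},\qquad \beta_t=1-\frac{1-\beta(S_t)}{\max(1,\omega_t)^{1-\eta}}, \tag{3}$$
$$e_t=(1-\beta_t)\,\omega_te_{t-1}+\beta_tG_t\phi_t. \tag{4}$$
After a large importance ratio, the preference rises, so less of the old trace passes through.

> **Algorithm 1: Tempered PTD**
>
> 1. Input: $\pi,\mu,\gamma,\phi,\beta,\eta,h$ and step sizes $\alpha_t$.
> 2. Initialize $w_1$ arbitrarily, and set $F_0=0$, $e_0=0$, $\omega_1=0$.
> 3. For $t=1,2,\dots$:
>    - Set $F_t=1+\omega_tF_{t-1}$, and compute $G_t,\beta_t,e_t$ by (3) and (4).
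>    - Take $A_t\sim\mu(\cdot|S_t)$, and observe the reward and $S_{t+1}$.
>    - Update $w_t$ by (1), and set $\omega_{t+1}=\gamma\rho_t$.

The algorithm keeps one parameter vector and has linear cost per step. With $h\equiv1$ it has three familiar special cases. It is PTD, up to a constant factor, when $\pi=\mu$. It is ETD(0) when $\beta\equiv1$ and $\eta=1$. It is ordinary off-policy TD(0) when $\beta\equiv1$ and $\eta=0$.

## 4. Convergence of Tempered PTD

The parameters must satisfy one condition.

**Assumption 3.** For some $\zeta\in(0,1)$, we have $K_{2-\eta}h\le\zeta^2h$ entrywise.

Such an $h$ exists whenever $2-\eta<\kappa$: the function $h=\sum_{n\ge0}K_{2-\eta}^n\mathbf 1$ satisfies $K_{2-\eta}h=h-\mathbf 1$. The choice $h\equiv1$ works whenever all row sums of $K_{2-\eta}$ are below one. Those row sums do not involve the transition kernel.

We first analyze the stationary version of (4). Write $\beta_{\min}$ and $h_{\min}$ for minima over states, and let $\lambda=1-\beta_{\min}$.

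**Lemma 2.** *The weight satisfies $N_t\le F_t^\eta/(\beta_{\min}h_{\min})$. Hence $\mathbb EN_t^p<\infty$ whenever $\eta p<\kappa$.*

*Proof.* By (3), $(1-\beta_t)\omega_t\le\lambda\omega_t^\eta$, with the convention $0^0=1$. Unrolling (4) gives
$$0\le c_{t,k}\le\frac{\lambda^k(W_{t,k}F_{t-k})^\eta}{h_{\min}}=\frac{\lambda^k}{h_{\min}}\Big(\sum_{j\ge k}W_{t,j}\Big)^\eta. \tag{5}$$
The inner sum is at most $F_t$. Sum over $k$ and apply Lemma 1. ∎

Define $\langle x,x'\rangle=\mathbb E[\beta_tG_tx_tx'_t]$, with norm $\|\cdot\|_*$. The next lemma is where the tie between updating and bootstrapping is used.

**Lemma 3.** *Let $x$ be a feature with trace $y$, and put $z_t=\omega_ty_{t-1}/G_t$. Then $\|z\|_*\le\zeta\|x\|_*$.*

*Proof.* The ratios are bounded and $F_t\ge\omega_tF_{t-1}$, so Lemma 2 shows that $z$ is bounded. Also $\mathbb EG_t<\infty$. Thus every expectation below is finite.

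Using $F_{t+1}\ge\omega_{t+1}F_t$ and Assumption 3,
$$\mathbb E\Big[\frac{\omega_{t+1}^2}{G_{t+1}}\,\Big|\,H_t\Big]\le\frac{\mathbb E[\omega_{t+1}^{2-\eta}h(S_{t+1})\mid H_t]}{F_t^\eta}\le\frac{\zeta^2}{G_t}.$$
The same $\beta_t$ appears in both terms of (4), so
$$y_t/G_t=\beta_tx_t+(1-\beta_t)z_t$$
is a convex combination on every history. Stationarity and convexity of the square now give
$$\mathbb E[G_tz_t^2]=\mathbb E\Big[\frac{\omega_{t+1}^2y_t^2}{G_{t+1}}\Big]\le\zeta^2\,\mathbb E\Big[\frac{y_t^2}{G_t}\Big]\le\zeta^2\,\mathbb E[\beta_tG_tx_t^2]+\mathbb E[(1-\beta_t)G_tz_t^2].$$
Subtract the last term from both sides. ∎

**Theorem 1.** *Under Assumptions 1–3, Tempered PTD has the following properties.*

*(a) It is stable, with $Q(x)\ge(1-\zeta)\|x\|_*^2$.*

*(b) Its fixed point $w^*=\mathbf A^{-1}\mathbf b$ satisfies*
$$\|\phi^\top w^*-v_\pi\|_*\le\frac{1}{\sqrt{1-\zeta^2}}\min_w\|\phi^\top w-v_\pi\|_* .$$

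*(c) Let $\alpha_t=a/t$ with $a>0$, and let $\sigma>0$ be the least eigenvalue of $(\mathbf A+\mathbf A^\top)/2$. Algorithm 1 satisfies $t^\chi(w_t-w^*)\to0$ almost surely for every*
$$0\le\chi<\min\{1/2,\ 1-\eta/\kappa,\ a\sigma\}.$$

*Proof.* By (4), $y_t-\omega_ty_{t-1}=\beta_tG_t(x_t-z_t)$. The expression in (2) therefore equals $\langle x-z,x'\rangle$. Taking $x'=x$ and applying Lemma 3 proves (a).

For (b), let $u=\phi^\top w^*-v_\pi$, and let $x$ be its orthogonal projection onto the span of the components of $\phi$. Subtracting the Bellman equation of $v_\pi$ from $\mathbf Aw^*=\mathbf b$ gives $\langle x-z,u\rangle=0$. Hence
$$\|x\|_*^2=\langle x,u\rangle=\langle z,u\rangle\le\zeta\|x\|_*\|u\|_* .$$
It follows that $\|u\|_*^2\le\zeta^2\|u\|_*^2+\|u-x\|_*^2$. The last norm is the best approximation error, which proves (b).

Part (c) combines a strong law for the update noise with a deterministic averaging argument. The details are in Appendix A.1. ∎

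## 5. Optimality of Tempered PTD

Now let $c$ be an arbitrary trace rule. Define
$$\Delta_{t,0}=c_{t,0},\qquad \Delta_{t,k}=c_{t,k}-\omega_tc_{t-1,k-1}\quad(k\ge1).$$
Then $\mathbb E\sum_k|\Delta_{t,k}|<\infty$, and (2) gives
$$Q(x)=\sum_{k\ge0}\mathbb E[\Delta_{t,k}\,x_tx_{t-k}]. \tag{6}$$
Stability concerns a long-run average. We first show that it also constrains each finite stretch of the trajectory.

**Lemma 4.** *Suppose that $\pi\ne\mu$ and that $Q\ge0$ on all features. Let $f_0,\dots,f_n$ be features, and set $x_j=f_j(H_j)$, $x_{n+1}=0$ and $y_j=\sum_{i=0}^jc_{j,j-i}x_i$. Then*
$$L(x_0,\dots,x_n):=\sum_{j=0}^n\mathbb E[y_j(x_j-\omega_{j+1}x_{j+1})]=\sum_{0\le i\le j\le n}\mathbb E[\Delta_{j,j-i}x_ix_j]\ \ge\ 0 .$$

To prove this, we start a copy of the sequence at every time and give each copy a random sign determined by the recent history. Their sum is a single feature, and interactions between different copies cancel on average. Appendix A.1 has the full argument.

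**Theorem 2.** *Suppose $\kappa<2$, and let $p=\kappa/(2-\kappa)$. No trace rule with $\sup_k\mathbb E|c_{t,k}|^p<\infty$ is stable. If such a rule also has $c_{t,0}>0$ almost surely, then $Q(x)<0$ for some feature $x$.*

*Proof.* Since $\kappa$ is finite, $\pi\neq\mu$. Assume that $Q\ge0$ on all features. We will find a nonzero function $g\ge0$ on states such that
$$\mathbb E[c_{0,0}\,g(S_0)^2]=0\qquad\text{and}\qquad Q(g)=0. \tag{7}$$
The second equality rules out stability. The first is impossible if $c_{0,0}>0$ almost surely. So (7) proves both claims.

*Step 1: skip the intermediate states.* By Lemma 1 and the Perron–Frobenius theorem, there is $g\ge0$ with $K_\kappa g=g$ and $\max g=1$. Put
$$V_j=\omega_1\cdots\omega_j,\qquad x_j=V_j^{\kappa-1}g(S_j).$$
The eigenvector equation gives
$$\mathbb E[\omega_{j+1}x_{j+1}\mid H_j]=x_j,\qquad \mathbb E[V_j^\kappa g(S_j)]=\mathbb E\,g(S_0)\le1. \tag{8}$$
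Thus $x_j$ is the expected PTD return under $\pi$, with zero rewards, when every state before time $n$ is skipped and the target is $x_n$.

Apply Lemma 4 to $(x_0/2,x_1,\dots,x_n)$, where $n\ge1$. By (8), the terms with $0<j<n$ vanish. The term $j=0$ equals $-\frac14\mathbb E[c_{0,0}x_0^2]$. Bounding the term $j=n$ by absolute values yields
$$\frac14\,\mathbb E[c_{0,0}\,g(S_0)^2]\le\sum_{k=0}^n\mathbb E\big[|c_{n,k}|\,x_{n-k}x_n\big]. \tag{9}$$

*Step 2: the right side of (9) tends to zero.* Let $q=\kappa/(2\kappa-2)$. Then $q>1$ and $1/p+1/q=1$. Since $0\le g\le1$, for $j\le n$ we have
$$(x_jx_n)^q\le V_j^\kappa g(S_j)\,(\omega_{j+1}\cdots\omega_n)^{\kappa/2}.$$
Given $H_j$, the product in parentheses has mean $\gamma^{n-j}$. Because $\kappa/2<1$, Jensen's inequality and (8) imply
$$\|x_{n-k}x_n\|_{L^q}\le\gamma^{k(\kappa-1)}. \tag{10}$$
By Hölder's inequality, the $k$-th term of (9) is at most $C\gamma^{k(\kappa-1)}$, with $C$ independent of $n$ and $k$.

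Now fix $k$. Since $\mathbb EV_n=\gamma^n$, the product $x_{n-k}x_n$ tends to zero in probability. It is bounded in $L^q$, so it also tends to zero in $L^1$. For any $M>0$, stationarity and (10) give
$$\mathbb E\big[|c_{n,k}|x_{n-k}x_n\big]\le M\,\mathbb E[x_{n-k}x_n]+\big\|c_{0,k}\mathbf 1\{|c_{0,k}|>M\}\big\|_{L^p}.$$
Letting $n\to\infty$ and then $M\to\infty$ shows that each term tends to zero. By dominated convergence, so does the sum.

*Step 3: conclude.* We have shown $\mathbb E[c_{0,0}g(S_0)^2]\le0$. Lemma 4 with $n=0$ gives the reverse inequality, which proves the first part of (7). For $k\ge1$, Lemma 4 now gives
$$0\le L\big(\pm g(S_0),0,\dots,0,g(S_k)\big)=\pm\,\mathbb E[\Delta_{k,k}\,g(S_0)g(S_k)],$$
because both diagonal terms vanish. Every term of (6) is therefore zero for the feature $g$, and $Q(g)=0$. ∎

Independent stationary randomization of the coefficients does not help. Replacing each coefficient by its conditional mean given $H_t$ preserves $Q$ and cannot increase its $p$-th moment.

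Our main result combines the two theorems.

**Theorem 3.** *Under Assumption 1, for each finite $p\ge1$, a stable trace rule with $\mathbb EN_t^p<\infty$ exists if and only if*
$$\frac{2p}{p+1}<\kappa .$$
*When one exists, Tempered PTD with $\eta=2/(p+1)$ and a suitable $h$ is such a rule, for every preference function. In particular, stability with finite variance is possible exactly when $\kappa>4/3$.*

*Proof.* For $\eta=2/(p+1)$, both $2-\eta$ and $\eta p$ equal $2p/(p+1)$. If this number is below $\kappa$, then Assumption 3 can be met, and Theorem 1(a) and Lemma 2 apply.

Otherwise $\kappa<2$ and $p\ge\kappa/(2-\kappa)$. Since $|c_{t,k}|\le N_t$, Theorem 2 excludes every rule with $\mathbb EN_t^p<\infty$. ∎

The variance threshold can also be stated without a model. The Rényi divergence of order $\theta$ at state $s$ is
$$D_\theta(s)=\frac1{\theta-1}\log\mathbb E[\rho_t^\theta\mid S_t=s].$$

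**Corollary 1.** *Fix $\gamma$ and $D\geq0$. Consider all finite MDPs and policy pairs that satisfy Assumption 1 and have $D_{4/3}(s)\le D$ at every state.*

*(a) If $D<4\log(1/\gamma)$, then Tempered PTD with $\eta=2/3$ and $h\equiv1$ is stable on all of them. With $\zeta^2=\gamma^{4/3}e^{D/3}$, its weight satisfies*
$$\mathbb EN_t^2\le\beta_{\min}^{-2}\,(1-\zeta^{3/2})^{-4/3}.$$

*(b) If $D\ge4\log(1/\gamma)$, take any rule computed from past actions and the two policies' action probabilities. On some such MDP, either $\mathbb EN_t^2=\infty$ or a nonzero state feature has $Q\le0$.*

*Proof.* In (a), the row sums of $K_{4/3}$ are at most $\zeta^2<1$. This gives Assumption 3 and $\|W_{t,k}\|_{L^{4/3}}\le\zeta^{3k/2}$. Apply Minkowski's inequality and Lemma 2.

For (b), take one state and two actions. Let $\pi$ always choose the first action, and let $\mu$ choose it with probability $\gamma^4$. Then $D_{4/3}=4\log(1/\gamma)$ and $\kappa=4/3$. If $\mathbb EN_t^2<\infty$, Theorem 2 supplies a nonzero feature with $Q\le0$. This is a state feature of a window MDP, in which the divergence and the rule's coefficients are unchanged. ∎

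**Consequences.** There are three regimes.

- If $\kappa>2$, ETD has finite variance. In this regime $\eta=0$ is allowed, so bounded weights already suffice.
- If $4/3<\kappa\le2$, ETD has infinite variance and Tempered PTD removes the problem.
- If $\kappa\le4/3$, every stable rule has a weight of infinite variance.

When $\kappa<2$, no fixed clipping or truncation that bounds the weight is stable for all features. Cancellation between signed coefficients does not give uniformly controlled traces either. For a stable rule and $p\ge\kappa/(2-\kappa)$, the $p$-th moments of the traces of $\pm1$-valued features are unbounded (Appendix A.1).

## 6. Related work

Precup et al. (2001) stabilized off-policy TD with products of importance ratios. ETD replaced these with the follow-on trace (Sutton et al., 2016), and Yu (2015) proved its convergence.

The closest result on variance is that of Hallak et al. (2016). They use the recursion $F_t=1+b\rho_{t-1}F_{t-1}$ and obtain one-step stability in every MDP when $b>\gamma^2$. If the divergence is the same at all states, such a $b$ gives finite variance exactly when $D_2<4\log(1/\gamma)$. Corollary 1 replaces $D_2$ by $D_{4/3}$, which can be arbitrarily smaller, and shows that the new threshold is sharp. The projection argument in Theorem 1(b) follows their work and that of Tsitsiklis and Van Roy (1997).

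Jiang et al. (2021) clip the ratios inside the emphasis. Zhang and Whiteson (2022) truncate the follow-on trace at a length that depends on the MDP. Theorem 2 shows that no single length can serve all MDPs. Guan et al. (2022) restart the trace with a period that grows with the desired accuracy.

The tie between update weight and bootstrapping weight is due to Anand and Precup (2021). They prove on-policy stability through row and column sums, with preferences that depend on the state. Chelu et al. (2022) study related couplings. Lemma 3 works on individual histories, so the preference can respond to importance ratios. Cutting a trace after a large ratio comes from Retrace (Munos et al., 2016) and was developed further by Yu et al. (2018).

Fractional importance weights are a standard way to trade bias for variance (Shimodaira, 2000). In our algorithm the ratio multiplying the TD error remains exact, so a representable $v_\pi$ is still the fixed point. The proof of Theorem 2 is analogous to the classical fact that a passive linear system has no unstable zeros.

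Gradient-TD methods (Sutton et al., 2009) and methods that learn distribution ratios (Hallak and Mannor, 2017) use auxiliary estimates built from features. They are not trace rules, and our lower bound does not apply to them.

## 7. Illustrations

The following examples are calculations from the formulas above. In both, the policies use the same probabilities at every state, so the transition kernel is irrelevant and $h\equiv1$ suffices. The *moment index* of a weight is the supremum of the orders of its finite moments.

### 7.1 A deterministic target

**Task description:** The behaviour policy takes the target's action with probability $m$. Then $r(\theta)=\gamma^\theta m^{1-\theta}$.

**Observations:** Stability with finite variance is possible exactly when $m>\gamma^4$. For $\gamma=0.99$, this permits an exploration rate of about $3.9\%$. At the $5\%$ rate of the introduction, ETD has moment index $1.24$, and the best possible index is $1.64$. The method of Hallak et al. approaches that index as $b\downarrow\gamma^2$, so it is optimal here.

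### 7.2 A rarely explored action

**Task description:** There are two actions, with $\pi=(0.9,0.1)$, $\mu=(0.99,0.01)$ and $\gamma=0.9$. The exponent $\kappa$ solves $0.99\,(9/11)^\kappa+0.01\cdot9^\kappa=1$.

| Weighting | Moment index | Finite variance |
|---|---|---|
| ETD(0) | 1.49 | No |
| Hallak et al., $b\downarrow\gamma^2$ | 1.80 | No |
| Tempered PTD, $\eta=2/3$ | 2.24 | Yes |
| Tempered PTD, $\eta\downarrow2-\kappa$ | 2.95 | Yes |

**Observations:** A smaller decay $b$ shrinks all ratios by the same factor, while tempering acts most strongly on the rare large ones. By Theorem 3, no stable rule exceeds the last row.

## 8. Conclusions and Future Work

We have characterized the moments that are compatible with stable off-policy TD learning when the weights do not depend on the features. If the emphatic trace has moment index $\kappa<2$, the best attainable index is $\kappa/(2-\kappa)$. A tempered emphasis, alone or with PTD's update rule, achieves every order below this limit.

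Three questions remain. When the policy mismatch varies across states, reaching the exact limit can require a function $h$ that depends on the transitions, and we have not studied how to learn it. We have proved optimality of the moments but not of the convergence rate in Theorem 1(c). Finally, the algorithm has not been tested empirically.

## A. Appendix

### A.1 Proofs

**Proof of Lemma 1.** The Markov property gives $\mathbb EW_{t,k}^\theta=d_\mu^\top K_\theta^k\mathbf 1$. Since $d_\mu>0$, Gelfand's formula yields
$$r(\theta)=\lim_k(\mathbb EW_{t,k}^\theta)^{1/k}.$$
By Hölder's inequality, $\log r$ is convex. Also $r$ is continuous, and $r(1)=\gamma<1$. These facts give all the assertions about $r$ and $\kappa$.

If $r(\theta)<1$, then $\|W_{t,k}\|_{L^\theta}$ decays geometrically. Minkowski's inequality gives $\mathbb EF_t^\theta<\infty$ and the tail estimate. Orders below one follow by Jensen's inequality. If $r(\theta)\ge1$, then
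$$\mathbb EF_t^\theta\ge\sum_k\mathbb EW_{t,k}^\theta\ge\min_sd_\mu(s)\sum_kr(\theta)^k=\infty.\qquad∎$$

**Proof of Lemma 4.** Collecting the coefficient of each $x_ix_j$ shows that the two expressions for $L$ agree.

Let $O_t$ be the window of the last $\ell$ steps of $H_t$. We claim that for $t\ne t'$,
$$\mathbf 1\{O_t=O_{t'}\}\to0\quad\text{almost surely as }\ell\to\infty. \tag{11}$$
The indicator is nonincreasing in $\ell$. If it never vanishes, then $H_t=H_{t'}$, so $H_t$ is periodic. Since $\pi\neq\mu$, Assumption 1 implies that $\mu$ randomizes at some state. Almost surely that state occurs infinitely often in the past, and each particular history with this property has probability zero. There are only countably many periodic histories, which proves (11).

Give each possible window $o$ an independent uniform sign $\xi(o)$, independently of the trajectory. For every choice of signs,
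$$X_t=\sum_{j=0}^n\xi(O_{t-j})f_j(H_t)$$
is a feature, so $Q(X)\ge0$. Averaging (6) over the signs gives
$$0\le\sum_{k\ge0}\sum_{i,j=0}^n\mathbb E\big[\Delta_{t,k}\,f_j(H_t)f_i(H_{t-k})\,\mathbf 1\{O_{t-j}=O_{t-k-i}\}\big].$$
The sum of the absolute integrands is at most a constant times $\sum_k|\Delta_{t,k}|$, which is integrable. Let $\ell\to\infty$. By (11), only the terms with $k=j-i$ survive. By stationarity, their sum is $L$. ∎

**Traces of signed rules.** Let the rule be stable, with $\kappa<2$ and $p\ge\kappa/(2-\kappa)$. With the same random signs, let $y$ be the trace of the feature $\xi(O_t)$. Multiplying by $\xi(O_{t-j})$ and applying Jensen's inequality gives
$$\mathbb E_\xi|y_t|^p\ge\Big|\sum_kc_{t,k}\mathbf 1\{O_{t-k}=O_{t-j}\}\Big|^p.$$
By (11), the right side tends to $|c_{t,j}|^p$ almost surely. By Fatou's lemma, the supremum of $\mathbb E|y_t|^p$ over $\pm1$-valued features is at least $\sup_j\mathbb E|c_{t,j}|^p$. Theorem 2 shows that this is infinite. ∎

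**Proof of Theorem 1(c).** Let $p=1/(1-\chi)$. The conditions on $\chi$ allow us to choose $p'\in(p,2]$ with $\eta p'<\kappa$. We run the algorithm on the stationary trajectory. Since $d_\mu>0$, the conclusion then holds from every initial state.

*Forgetting the initialization.* Write $e_t$ for the stationary trace and $e_t^{(n)}$ for the trace obtained by starting Algorithm 1 at time $t-n$. Their coefficients at lags $k<n$ differ only through the follow-on trace. At lags $k\ge n$, both sets of coefficients obey the final bound in (5).

For $\eta>0$, the inequality $|u^\eta-v^\eta|\le|u-v|^\eta$ therefore gives
$$\|e_t-e_t^{(n)}\|\le C\Big(\sum_{j\ge n}W_{t,j}\Big)^\eta.$$
For $\eta=0$, the difference is at most $C\lambda^n$. In both cases it decays geometrically in $L^{p'}$, by Lemma 1. Algorithm 1 uses $e_t^{(t-1)}$, and $\sum_t\|e_t-e_t^{(t-1)}\|<\infty$ almost surely. The partial-sum estimates below thus hold equally for either trace.

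*The noise.* Put
$$\mathbf A_t=\rho_te_t(\phi_t-\gamma\phi_{t+1})^\top,\qquad \varepsilon_t=\rho_tR(S_t,A_t)e_t-\mathbf A_tw^*.$$
The sequence $\varepsilon_t$ is stationary, has mean zero and lies in $L^{p'}$.

We claim that $\|\mathbb E[\varepsilon_n\mid H_0]\|_{L^{p'}}$ decays geometrically. Replace $e_n$ by $e_n^{(\lfloor n/2\rfloor)}$, at a geometrically small cost in $L^{p'}$. For large $n$, the resulting variable depends only on the trajectory from time $m=\lfloor n/4\rfloor$ onward. Its conditional mean given $S_m$ is bounded uniformly in $n$, since its $L^1$ norm is bounded and $d_\mu>0$. Its mean is geometrically small. Geometric mixing of the finite chain now proves the claim.

Following Gordin (1969), set
$$U_t=\sum_{j\ge0}\mathbb E[\varepsilon_{t+j}\mid H_t],\qquad M_t=\varepsilon_t+U_{t+1}-U_t.$$
Both sequences are stationary and in $L^{p'}$. Moreover, $M_t$ is a function of $H_{t+1}$ with $\mathbb E[M_t\mid H_t]=0$. Since $\sum_tt^{-p'/p}<\infty$, Chow's theorem and Kronecker's lemma give $\sum_{t\le n}M_t=o(n^{1/p})$. The Borel–Cantelli lemma gives $U_n=o(n^{1/p})$. Hence
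$$\sum_{t\le n}\varepsilon_t=o(n^{1-\chi})\quad\text{almost surely}. \tag{12}$$

*The iterates.* The rescaled error $u_t=t^\chi(w_t-w^*)$ satisfies $u_{t+1}=u_t-(B_tu_t-\psi_t)/t$, where
$$B_t=a\mathbf A_t-\chi I+O\Big(\frac{1+\|\mathbf A_t\|}{t}\Big),\qquad \psi_t=a(t+1)^\chi\varepsilon_t.$$
By the ergodic theorem, the averages of $B_t$ converge to $a\mathbf A-\chi I$, whose symmetric part is positive definite. The averages of $\|B_t\|$ also have a finite limit. Summation by parts in (12) gives $\sum_{t\le n}\psi_t=o(n)$. Lemma A.1 below yields $u_t\to0$. ∎

### A.2 Standard results used in the proofs

**Perron–Frobenius theorem.** The spectral radius of a nonnegative square matrix is an eigenvalue with a nonzero, nonnegative eigenvector. Irreducibility is not needed.

**Chow's theorem** (see Hall and Heyde, 1980, Chapter 2). If $Z_t$ are martingale differences and $\sum_t\mathbb E|Z_t|^s<\infty$ for some $s\in[1,2]$, then $\sum_tZ_t$ converges almost surely.

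The last result is a finite-dimensional form of a theorem of Walk and Zsidó (1989). We include its proof.

**Lemma A.1.** *Suppose that $n^{-1}\sum_{t\le n}B_t\to B$, where $B+B^\top$ is positive definite. Suppose also that $n^{-1}\sum_{t\le n}\|B_t\|\to\Lambda<\infty$ and $\bar\psi_n:=n^{-1}\sum_{t\le n}\psi_t\to0$. Then every solution of $u_{t+1}=u_t-(B_tu_t-\psi_t)/t$ tends to zero.*

*Proof.* For $t\ge2$, the sequence $v_t=u_t-\bar\psi_{t-1}$ satisfies
$$v_{t+1}=(I-B_t/t)v_t+(I-B_t)\bar\psi_{t-1}/t.$$
Fix $\tau>0$ and consider the block $n\le t<e^\tau n$. Summation by parts shows that, over this block, $\sum B_t/t\to\tau B$ and $\sum\|B_t\|/t\to\tau\Lambda$ as $n\to\infty$.

The product of the matrices $I-B_t/t$ over the block is therefore within $e^{\tau\Lambda}-1-\tau\Lambda+o(1)$ of $I-\tau B$. For a sufficiently small fixed $\tau$ and all large $n$, its norm is at most a constant below one. Partial products within a block are uniformly bounded, and the forcing terms contribute $o(1)$ per block. Thus $v_t\to0$ along the endpoints of consecutive blocks, and also within the blocks. Since $\bar\psi_t\to0$, the result follows. ∎
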